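# Optimal Local Algorithms for Effective Resistance, With and Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A local algorithm estimates the effective resistance between two vertices, to additive error $\varepsilon$, from a small part of the graph. The existing guarantees of this kind rely on a spectral gap. We replace the gap by the weaker assumption that return probabilities of the random walk approach their limit at a polynomial rate $(K/k)^{\alpha}$. For every $\alpha>1$ we show that the query complexity is
$$K^{\alpha/(\alpha-1)}\;\varepsilon^{-\max\{2\alpha/3,\,1\}/(\alpha-1)}$$
up to a factor $\log^3(2/\varepsilon)$, whatever the size of the graph. On large graphs we determine it up to a constant factor for every $\alpha\ne2$. At $\alpha=1$, linearly many queries are necessary. For graphs with spectral gap at least $1/\kappa$, we give an algorithm with $O(\kappa/\varepsilon^{2/3})$ queries. This removes all logarithmic factors from the best previous bound and is optimal.

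## 1 Introduction

The effective resistance $R_G(s,t)$ is the voltage needed to send one unit of current from $s$ to $t$ when every edge of $G$ is a unit resistor. It is small when many short paths join $s$ and $t$, which makes it a useful measure of similarity, for instance in clustering [AALO18] and sparsification [SS11]. Laplacian solvers approximate it in nearly linear time [CKM+14], but they read the entire graph.

Peng, Lopatta, Yoshida and Goranci [PLYG21], building on [AKP19], showed that a small part of the graph can suffice. If all nontrivial eigenvalues of the random walk have absolute value at most $\lambda$, their main theorem gives additive error $\varepsilon$ with $O(\ell^4\log\ell/\varepsilon^2)$ queries, where
$$\ell=\frac{\log(4/(\varepsilon-\varepsilon\lambda))}{\log(1/\lambda)}.$$
Write $\kappa$ for the inverse spectral gap, which is at most $1/(1-\lambda)$. A series of improvements led to the bound $\tilde O(\kappa/\varepsilon^{2/3})$ of Cui, Wei and Yang [CWY26], who also proved it tight up to logarithmic factors.

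These bounds grow with the global parameter $\kappa$. On the three-dimensional torus with $n$ vertices, for example, $\kappa=\Theta(n^{2/3})$, although the resistance is essentially determined by the neighborhoods of $s$ and $t$. We therefore ask:

> *How slowly may a graph mix before local estimation becomes impossible, and exactly how many queries are needed until then?*

We work in the adjacency list model, which has three kinds of queries:

- a *degree query* returns the degree $d(x)$ of a vertex $x$;
- a *neighbor query* returns the $i$-th neighbor of $x$;
- a *sampling query* returns a uniformly random vertex.

An algorithm *estimates $R_G(s,t)$ with $q$ queries* if, with probability at least $9/10$, it stops within $q$ queries and its output has additive error at most $\varepsilon$. Throughout, $0<\varepsilon\le1$. Our algorithms use only the first two kinds of queries and are not told the size of $G$. Our lower bounds allow all three.

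**Our contributions.**

- *With a spectral gap*, $O(\kappa/\varepsilon^{2/3})$ queries suffice on every graph (Theorem 4.4). This is optimal up to a constant factor. The main ingredient is an unbiased estimator built from branching walks.
- *Without a spectral gap*, suppose that the degree-normalized $k$-step return probabilities exceed their limit by at most $(K/k)^\alpha$, where $\alpha>1$. Put
$$Q=K^{\alpha/(\alpha-1)}\;\varepsilon^{-\max\{2\alpha/3,\,1\}/(\alpha-1)}.\tag{1}$$
Then $O(Q\log^3(2/\varepsilon))$ queries suffice (Theorem 4.7). On large graphs the bound is $O(Q)$, except for a factor $\log^2(2/\varepsilon)$ at $\alpha\in\{3/2,2\}$.
- *Lower bounds.* Under the same assumption, $\Omega(Q)$ queries are necessary, and the factor $\log^2(2/\varepsilon)$ is necessary at $\alpha=3/2$. At $\alpha=1$, constant accuracy requires $\Omega(n)$ queries (Theorem 5.1).

The polynomial assumption holds with $K=O(1)$ on tori of dimension $2\alpha\ge3$. It also holds on all graphs whose sets $S$ of at most half the total volume have conductance $\Omega(\mathrm{vol}(S)^{-1/(2\alpha)})$.

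Some bound independent of $n$ is easy to obtain under this assumption, by truncating the series of [PLYG21] at a suitable length. For $\alpha=3/2$ and constant $K$, this gives $\tilde O(\varepsilon^{-10})$ queries. We show that the true complexity on large graphs is $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$.

Our results concern queries. We also bound the running times, but we do not improve the best known running time in general.

## 2 Related work

*Local estimation of resistance.* After [AKP19, PLYG21], Yang and Tang [YT23] reduced the cost of the sampling approach. The papers [CWW25, YLLW25, KWY26] combined sampling with the local push of [ACL06], following the bidirectional method of [BL15].

The closest work is [CWY26]. With $d_*=\min\{d(s),d(t)\}$ and $m$ the number of edges, it shows that the query complexity is
$$\tilde\Theta\big(\min\{m,\ \kappa\varepsilon^{-2/3},\ \kappa^3\varepsilon^{-2}d_*^{-2}\}\big).$$
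It also gives running time $\tilde O(\kappa^{4/3}\varepsilon^{-2/3})$. Without any mixing assumption, Cai, Chen and Peng [CCP23] proved that $\Omega(n)$ queries are needed.

*Push procedures.* Our first step is a push without teleportation, a form of the divisible sandpile [LP09]. Bounding the explored volume by leaving some mass at each pushed vertex is also how [CWY26] proceeds, and [LY26] uses a related regularization of resistance. Faster PageRank pushes appear in [CWY26, LXYZ26].

*Sampling techniques.* Removing bias by drawing a random index is a known device [RG15]. The symmetrization in our branching estimator is in the spirit of multiple importance sampling [VG95], and we distribute samples over scales as in multilevel Monte Carlo [Gil08]. The second algorithm of [PLYG21] counts collisions of walk endpoints. We count intersections of whole paths, with a second-moment argument that is classical on lattices [Law91].

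*Weak expansion.* Alev et al. [AALO18] showed that mild expansion forces resistances to be small. The passage from expansion to return probabilities is standard (see [GMT06]), and Appendix A proves the form we need.

## 3 Preliminaries

Let $G=(V,E)$ be a simple connected graph with $n$ vertices and $m$ edges, and let $s\ne t$. The volume $\mathrm{vol}(S)$ is the sum of the degrees in $S$. The conductance of $S$ is the number of edges leaving $S$, divided by $\mathrm{vol}(S)$.

Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, and put $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf P=\mathbf D^{-1}\mathbf A$. With $\chi=\mathbf 1_s-\mathbf 1_t$, we have $R_G(s,t)=\chi^\top\mathbf L^\dagger\chi$. Inner products and norms are weighted by degree:
$$\langle f,g\rangle=\sum_x d(x)f(x)g(x),\qquad \|f\|_p^p=\sum_x d(x)|f(x)|^p.$$
The Dirichlet form is $\mathcal E(f)=f^\top\mathbf Lf$. It satisfies $(f(x)-f(y))^2\le R_G(x,y)\,\mathcal E(f)$.

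**Random walks.** The lazy walk $\mathbf W=(\mathbf I+\mathbf P)/2$ is self-adjoint, with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$. Define
$$h_k(x,y)=\frac{\mathbf W^k(x,y)}{d(y)},\qquad \Delta(k)=\max_x\Big(h_k(x,x)-\frac1{2m}\Big).$$
The kernel $h_k-1/(2m)$ is symmetric and positive semidefinite. Hence
$$|h_k(x,y)-1/(2m)|\le\Delta(k)\quad\text{for all }x,y.\tag{2}$$
Since $\mathbf L=2\mathbf D(\mathbf I-\mathbf W)$, every $f$ with $\langle f,\mathbf 1\rangle=0$ satisfies
$$(\mathbf Df)^\top\mathbf L^\dagger(\mathbf Df)=\frac12\sum_{k\ge0}\langle f,\mathbf W^kf\rangle.\tag{3}$$
This is the lazy form of the series in [PLYG21].

We write $a\lesssim b$ for $a=O(b)$ and $a\asymp b$ for $a=\Theta(b)$. Implied constants may depend on $\alpha$ and on nothing else. In running times, arithmetic, dictionary operations and draws from explicit distributions have unit cost.

## 4 The Local Algorithms

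### 4.1 A common first step

Both algorithms begin by spreading out the unit masses at $s$ and $t$.

**Lemma 4.1.** *Let $0<\theta\le1$. A procedure $\mathrm{Smooth}(\theta)$ makes $O(1/\theta)$ queries and either reads all of $G$, or certifies $m\ge2/\theta$. In the second case it returns a number $R_0$ and probability vectors $r_+,r_-$ with $r_\pm(x)\le\theta d(x)$ for all $x$, such that*
$$R_G(s,t)=R_0+\frac12\sum_{k\ge0}a_k,\qquad a_k=\langle f,\mathbf W^kf\rangle,\quad f=\mathbf D^{-1}(r_+-r_-).\tag{4}$$
*It runs in time $O(T/\theta)$ for any integer $T\ge1$ with $\Delta(T)\le\theta/8$.*

*Proof.* Run breadth-first search until it exhausts $G$ or has seen $2/\theta$ edges. In the second case, start from $u=0$ and $r=\mathbf 1_s$. While some $x$ has $r(x)>\theta d(x)$, add $\theta/2$ to $u(x)$ and move mass $\theta/2$ of $r$ from $x$ to each of its neighbors.

At all times $r=\mathbf 1_s-\mathbf Lu$ is a probability vector, and $r(x)\ge\theta d(x)/2$ on $S=\mathrm{supp}(u)$. Thus $\mathrm{vol}(S)\le2/\theta\le m$. If we store the answers to our queries, we make $O(1/\theta)$ of them.

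The work done so far is $O((1+\langle u,\mathbf 1\rangle)/\theta)$. To bound it, start from the entrywise inequality $2(\mathbf I-\mathbf W)u\le\mathbf D^{-1}\mathbf 1_s$. Apply $\sum_{k<T}\mathbf W^k$ and take the inner product with $\mathbf 1_S$ to get
$$2\langle u,\mathbf 1\rangle-2\langle u,\mathbf W^T\mathbf 1_S\rangle\le T.$$
By (2), $\mathbf W^T\mathbf 1_S\le\mathrm{vol}(S)(1/(2m)+\Delta(T))\le3/4$. So $\langle u,\mathbf 1\rangle\le2T$, which proves termination and the time bound.

Call the result $(u_+,r_+)$, and obtain $(u_-,r_-)$ from $t$ in the same way. Put $u=u_+-u_-$ and $b=r_+-r_-$. Then $\chi=\mathbf Lu+b$, so
$$\chi^\top\mathbf L^\dagger\chi=u^\top(\chi+b)+b^\top\mathbf L^\dagger b.$$
Take $R_0=u^\top(\chi+b)$ and apply (3). ∎

If all of $G$ has been read, we finish with a Laplacian solver [CKM+14] and make no more queries. We ignore this case from now on.

Put $g=\mathbf D^{-1}(r_++r_-)$. Then
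$$|f|\le g\le2\theta,\qquad|f|\le\theta,\qquad\|g\|_1=2,\qquad0\le a_k\le2\theta\mu_2^k.\tag{5}$$
A *signed start* is a uniform sign $\sigma\in\{\pm1\}$ together with a vertex $X_0$ drawn from $r_\sigma$. For a lazy walk $(X_k)$ from a signed start, reversibility gives
$$\Pr[X_k=x]=\tfrac12d(x)(\mathbf W^kg)(x),\qquad\mathbb E[\sigma\,\mathbb 1\{X_k=x\}]=\tfrac12d(x)(\mathbf W^kf)(x).\tag{6}$$

### 4.2 An algorithm based on branching walks

**High-level idea.** One can estimate $a_k$ by $2\sigma f(X_k)$. The mean of this estimator decays exponentially in $k$, but its variance need not decay, and summing many such terms costs logarithmic factors. We instead write $a_k$ as a squared norm. We walk to the midpoint of a $k$-step path and send several walks out from there. Treating the incoming and outgoing walks symmetrically makes the variance decay faster than the cost grows.

**Assumption 4.2.** The algorithm is given $\kappa\ge1$ such that the second largest eigenvalue of $\mathbf P$ is at most $1-1/\kappa$.

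Under this assumption $\mu_2\le e^{-1/(2\kappa)}$ and $\Delta(k)\le e^{-k/(2\kappa)}$. In the setting of [PLYG21] one may take $\kappa=1/(1-\lambda)$.

Let $G'$ be obtained by subdividing every edge of $G$ once. Let $\mathbf P'$ be its simple random walk and $d'$ its degree function. A step in $G'$ costs $O(1)$ queries to $G$, and two steps from a vertex of $V$ form one step of $\mathbf W$. Extend $f$ and $g$ by zero to $G'$. Since $\mathbf P'$ is self-adjoint for the weights $d'$,
$$a_k=\sum_x d'(x)\,(\mathbf P'^kf)(x)^2.\tag{7}$$

> **Algorithm 1: Star$(k,w)$**
> 1. From a signed start with sign $\sigma_0$, walk $k$ steps in $G'$. Call the endpoint $x$.
> 2. Independently for $i=1,\dots,w$, walk $k$ steps in $G'$ from $x$, reaching some $y\in V$. Set $\sigma_i=+1$ with probability $r_+(y)/(2\theta d(y))$, set $\sigma_i=-1$ with probability $r_-(y)/(2\theta d(y))$, and otherwise set $\sigma_i=0$.
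> 3. Let $M=\sum_{i=0}^w\sigma_i^2$. Return $Z=\dfrac{4\theta}{wM}\Big[\big(\sum_{i=0}^w\sigma_i\big)^2-M\Big]$.

**Lemma 4.3.** *The output satisfies $\mathbb EZ=a_k$ and $\mathbb EZ^2\le64\theta^2/w^2+6\theta a_k$.*

*Proof.* Put $F=\mathbf P'^kf$ and $H=\mathbf P'^kg$, so that $|F|\le\min\{H,\theta\}$. As in (6), the center is $x$ with probability $d'(x)H(x)/2$.

Condition on $x$, and write $b=F(x)/H(x)$ and $p=H(x)/(2\theta)$. The sign $\sigma_0$ has mean $b$. Each other $\sigma_i$ is nonzero with probability $p$, and has mean $b$ given that it is nonzero. Thus $M-1$ is binomial with parameters $w,p$. Given which signs are nonzero, these $M$ signs are independent with mean $b$.

The bracket in Step 3 equals $B=\sum_{i\ne j}\sigma_i\sigma_j$, and $\mathbb E[B\mid x,M]=M(M-1)b^2$. Therefore
$$\mathbb E[Z\mid x]=4\theta pb^2=2F(x)^2/H(x).$$
Averaging over $x$ and using (7) gives $\mathbb EZ=a_k$.

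For the second moment, group the terms of $B^2$ by the number of shared indices:
$$\mathbb E[B^2\mid x,M]=2M(M-1)+4M(M-1)(M-2)b^2+M(M-1)(M-2)(M-3)b^4.$$
Hence
$$\mathbb E[B^2/M^2\mid x,M]\le2+4(M-1)b^2+(M-1)(M-2)b^4.$$
With $y=wpb^2$, the expectation of the right side over $M$ is at most $2+4y+y^2\le4+3y^2$. It follows that
$$\mathbb E[Z^2\mid x]\le64\theta^2/w^2+12H(x)^2b^4.$$
The average of the last term over $x$ is
$$6\sum_{x:H(x)>0}d'(x)\frac{F(x)^4}{H(x)}\le6\sum_xd'(x)|F(x)|^3\le6\theta a_k.\qquad∎$$

**The first algorithm: EstEff-Star.**

**Theorem 4.4.** *Under Assumption 4.2, $R_G(s,t)$ can be estimated with*
$$O\Big(\min\Big\{\frac{\kappa}{\varepsilon^{2/3}},\ 1+\frac{\kappa^3}{\varepsilon^2d_*^2},\ m\Big\}\Big)$$
*queries, where $d_*=\min\{d(s),d(t)\}$. The first bound is attained in time $\tilde O(\kappa^2/\varepsilon^{2/3})$. The second is attained in time proportional to the bound.*

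In the pseudocode, $C$ denotes a sufficiently large constant.

> **Algorithm 2: EstEff-Star$(G,\kappa,\varepsilon,s,t)$**
> 1. Set $\theta=\varepsilon^{2/3}/\kappa$ and run $\mathrm{Smooth}(\theta)$.
> 2. Repeat $\lceil C\theta^2\kappa^2/\varepsilon^2\rceil$ times: draw $k\ge0$ with probability $\pi_k=(1-e^{-3/(8\kappa)})\,e^{-3k/(8\kappa)}$, and compute $Y=\mathrm{Star}(k,\lceil e^{k/(4\kappa)}\rceil)/(2\pi_k)$.
> 3. Return $R_0$ plus the average of the values $Y$.

*Proof of Theorem 4.4.* By Lemma 4.3 and (5), the call to Star with index $k$ has second moment at most $76\theta^2e^{-k/(2\kappa)}$. Since $\pi_k\asymp\kappa^{-1}e^{-3k/(8\kappa)}$,
$$\mathbb EY^2\lesssim\theta^2\kappa\sum_{k\ge0}e^{-k/(8\kappa)}\lesssim\theta^2\kappa^2,\qquad\mathbb EY=\frac12\sum_{k\ge0}a_k.$$
The expected cost of one sample is at most a constant times
$$\sum_{k\ge0}\pi_k(k+1)e^{k/(4\kappa)}\lesssim\frac1\kappa\sum_{k\ge0}(k+1)e^{-k/(8\kappa)}\lesssim\kappa.$$

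By (4) and Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/20$. By Markov's inequality, Step 2 costs $O(\kappa+\kappa^3\theta^2/\varepsilon^2)$ except with probability $1/20$. Adding the $O(1/\theta)$ queries of Step 1 gives $O(\kappa/\varepsilon^{2/3})$. The time bound follows from Lemma 4.1 with $T=O(\kappa\log(8/\theta))$.

For the second bound, note that (4) and (5) hold with $\theta=1/d_*$, $r_+=\mathbf 1_s$, $r_-=\mathbf 1_t$ and $R_0=0$. So we can skip Step 1, and the cost is $O(\kappa+\kappa^3/(\varepsilon d_*)^2)$. If $\varepsilon<2\kappa/d_*$, the second term dominates. Otherwise we output $0$, which is accurate because (3) gives $R_G(s,t)\le2\kappa/d_*$.

Finally, interleaving the better of the two algorithms with a breadth-first search gives the bound $O(m)$. ∎

### 4.3 An algorithm based on path intersections

**High-level idea.** Without a gap, the terms $a_k$ decay only polynomially, so we estimate them in dyadic blocks. For $\alpha\ge2$ it suffices to count how often a walk returns to the smoothed masses. For $\alpha<2$ such returns are too rare, and we count the intersections of two walks instead. Walks much longer than the mixing time add noise but no signal. A short pilot run therefore decides where to stop.

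**Assumption 4.5.** The algorithm is given $K\ge1$ and $\alpha$ such that $\Delta(k)\le(K/k)^\alpha$ for all $k\ge1$.

Assumption 4.2 implies this for every $\alpha>0$, with $K=O(\kappa)$. Assumption 4.5, however, allows the gap to vanish as $n$ grows. The following example is proved in Appendix A.

**Lemma 4.6.** *Let $0<c\le1$. Suppose that every nonempty $S$ with $\mathrm{vol}(S)\le m$ has conductance at least $c\,\mathrm{vol}(S)^{-1/(2\alpha)}$. Then Assumption 4.5 holds with $K=O(c^{-2})$.*

**The second algorithm: EstEff-Scales.** Put $\Lambda=\ln(2/\varepsilon)$, and recall $Q$ from (1).

**Theorem 4.7.** *Under Assumption 4.5 with $\alpha>1$, Algorithm 3 estimates $R_G(s,t)$ with $O(Q\Lambda^3)$ queries, in time $\tilde O(Q^2)$. If $m\ge(K/\varepsilon)^{\alpha/(\alpha-1)}$, the number of queries is $O(Q)$ for $\alpha\notin\{3/2,2\}$ and $O(Q\Lambda^2)$ for $\alpha\in\{3/2,2\}$.*

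*Parameters.* Set
$$\rho_0=\varepsilon^{2/3},\qquad\theta=(\rho_0/K)^{\alpha/(\alpha-1)},\qquad\rho(\ell)=\ell\,(K/\ell)^\alpha.$$
Let $\ell_0$ be the least power of two that is at least $4K\theta^{-1/\alpha}$. Let $\ell_*\ge\ell_0$ be the least power of two with $\rho(\ell_*)\le\frac{\alpha-1}{4\alpha}\varepsilon$, and put $p_*=(K/\ell_*)^\alpha$. Substitution gives
$$\theta\ell_0\asymp\rho(\ell_0)\asymp\rho_0,\qquad\rho(\ell_*)\asymp\varepsilon,\qquad\ell_*\asymp(K^\alpha/\varepsilon)^{1/(\alpha-1)},\qquad Q\asymp\max\{1/\theta,\ell_*\}.\tag{8}$$
By (2) and $\langle f,\mathbf 1\rangle=0$, we have $a_k\le4(K/k)^\alpha$. Together with (5), this gives
$$\sum_{k\ge\ell_*}a_k\le\frac{4\alpha}{\alpha-1}\rho(\ell_*)\le\varepsilon,\qquad\sum_{k\ge0}a_k\lesssim\rho_0.\tag{9}$$

*Samples.* Let $(X_k)$ and $(X'_k)$ be independent lazy walks from signed starts with signs $\sigma$ and $\sigma'$. For the initial block $[0,\ell_0)$, a sample is $2\sigma\sum_{k<\ell_0}f(X_k)$. By (6) its mean is $\sum_{k<\ell_0}a_k$, and its absolute value is at most $2\theta\ell_0\lesssim\rho_0$.

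For a block $[\ell,2\ell)$, where $\ell\ge\ell_0$ is a power of two, a sample is
$$\Phi_\ell=\begin{cases}\displaystyle2\sigma\sum_{k=\ell}^{2\ell-1}f(X_k)&\text{if }\alpha\ge2,\\[3ex]\displaystyle\frac{16\,\sigma\sigma'}{\ell}\sum_{i=\ell/4}^{\ell/2-1}\ \sum_{k=\ell}^{2\ell-1}\frac{\mathbb 1\{X_i=X'_{k-i}\}}{d(X_i)}&\text{if }\alpha<2.\end{cases}$$
The *unsigned sample* $U_\ell$ is obtained by dropping the signs and replacing $f$ by $g$. Thus $|\Phi_\ell|\le U_\ell$. Either sample costs $O(\ell)$ queries and, by sorting the visits, $\tilde O(\ell)$ time.

Let $\iota=1$ if $\alpha\ge2$, and $\iota=0$ otherwise. Define
$$V(\ell,p)=\ell p\,(\ell p+\iota\rho_0).$$

> **Algorithm 3: EstEff-Scales$(G,K,\alpha,\varepsilon,s,t)$**
> 1. Run $\mathrm{Smooth}(\theta)$.
> 2. Average $\lceil C(1+\iota\varepsilon^{-1/3})\rceil$ samples of $U_{\ell_*}/\ell_*$ and add $2p_*$. Call the result $z$, and put $\tau=Kz^{-1/\alpha}$.
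> 3. If $z\le14p_*$, set $T=\ell_*$. Otherwise let $T$ be the least power of two that is at least $\min\{\ell_*,\max\{\ell_0,C\tau\Lambda\}\}$.
> 4. Split $[0,T)$ into the initial block and blocks $[\ell,2\ell)$. Let $\ell_b$ be the length of block $b$. Put $V_b=\rho_0^2$ for the initial block, and $V_b=V(\ell_b,\,z+(K/\ell_b)^\alpha)$ for the others. Let $A=\sum_b\sqrt{\ell_bV_b}$.
> 5. For each block $b$, average $\lceil CA\varepsilon^{-2}\sqrt{V_b/\ell_b}\,\rceil$ samples. Return $R_0$ plus half the sum of these averages.

*Proof of Theorem 4.7.* We prove three claims and then count the queries.

**Claim 4.8.** *Let $p=1/m+(K/\ell)^\alpha$. Then*
$$\mathbb E\Phi_\ell=\sum_{k=\ell}^{2\ell-1}a_k,\qquad\mathbb EU_\ell=\sum_{k=\ell}^{2\ell-1}\langle g,\mathbf W^kg\rangle,\qquad\mathbb EU_\ell^2\lesssim V(\ell,p).$$

*Proof.* The means follow from (6). For $\alpha<2$ we also use $\langle\mathbf W^if,\mathbf W^{k-i}f\rangle=a_k$ and the same identity for $g$. By (2), for $k\ge1$,
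$$\mathbf W^kg\le1/m+2(K/k)^\alpha,\tag{10}$$
and the right side is $O(p)$ when $k\ge\ell/4$.

Suppose that $\alpha\ge2$. By the Markov property,
$$\mathbb EU_\ell^2\le8\sum_{k=\ell}^{2\ell-1}\mathbb E\,g(X_k)\cdot\max_y\sum_{j<\ell}(\mathbf W^jg)(y).$$
The first sum is $O(\ell p)$ by (6) and (10). In the second sum, use $\mathbf W^jg\le2\theta$ for $j<\ell_0$ and (10) for the other terms. This bounds it by $O(\rho_0+\ell/m)$. The product is $O(V(\ell,p))$.

Suppose that $\alpha<2$. Let $N_x$ and $N'_x$ count the visits of the two walks to $x$ at times in $[\ell/4,2\ell)$, and let $\nu(x)=\mathbb EN_x$. Then $\sum_x\nu(x)\le2\ell$, and $\nu(x)\lesssim\ell p\,d(x)$ by (6) and (10).

Put $\Gamma=\sum_{j<2\ell}h_j$. Splitting according to which visit comes first gives
$$\mathbb E[N_xN_y]\le\big(\nu(x)d(y)+\nu(y)d(x)\big)\Gamma(x,y).$$
We have $U_\ell\le(16/\ell)\sum_xN_xN'_x/d(x)$, and the two walks are independent. Hence
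$$\mathbb EU_\ell^2\le\frac{256}{\ell^2}\sum_{x,y}\frac{(\mathbb E[N_xN_y])^2}{d(x)d(y)}\le\frac{1024}{\ell^2}\sum_x\frac{\nu(x)^2}{d(x)}\sum_yd(y)\Gamma(x,y)^2.$$
Because $\alpha<2$, the inner sum satisfies
$$\sum_yd(y)\Gamma(x,y)^2=\sum_{j,j'<2\ell}h_{j+j'}(x,x)\le\sum_{j<4\ell}(j+1)h_j(x,x)\lesssim1+\frac{\ell^2}m+K^\alpha\ell^{2-\alpha}\lesssim\ell^2p.$$
Also $\sum_x\nu(x)^2/d(x)\lesssim\ell^2p$. Therefore $\mathbb EU_\ell^2\lesssim\ell^2p^2$. ∎

**Claim 4.9.** *Step 2 makes $O(Q)$ queries. With probability at least $19/20$,*
$$1/m+p_*\le z\le3/m+7p_*.\tag{11}$$

*Proof.* For $k\ge\ell_*$, positive semidefiniteness and (2) give $2/m\le\langle g,\mathbf W^kg\rangle\le2/m+4p_*$. So the mean of $U_{\ell_*}/\ell_*$ lies in the same interval.

Put $p=1/m+p_*$. By Claim 4.8, the variance of $U_{\ell_*}/\ell_*$ is at most a constant times
$$p^2\Big(1+\frac{\iota\rho_0}{\ell_*p}\Big)\lesssim p^2(1+\iota\varepsilon^{-1/3}).$$
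By Chebyshev's inequality, the average is within $p$ of its mean with probability at least $19/20$. This gives (11).

The cost is $O(\ell_*(1+\iota\varepsilon^{-1/3}))$. It is $O(Q)$ by (8), since $\frac1{\alpha-1}+\frac13\le\frac{2\alpha}{3(\alpha-1)}$ when $\alpha\ge2$. ∎

From now on we condition on (11).

**Claim 4.10.** *We have $\sum_{k\ge T}a_k\le\varepsilon$. If $z>14p_*$, then also $\ell_0\lesssim\tau\le\ell_*$ and $T\lesssim\tau\Lambda$.*

*Proof.* If $T=\ell_*$, the tail bound is (9).

Suppose that $z>14p_*$. Then $\tau\le\ell_*$, and (11) gives $z<6/m\le3\theta$. Hence $\tau\gtrsim\ell_0$ and $T\lesssim\tau\Lambda$.

Let $k=\lceil K(4m)^{1/\alpha}\rceil$, which is $O(\tau)$ because $m<6/z$. Taking the trace of $\mathbf W^k$ gives
$$\mu_2^k\le\sum_xd(x)\Big(h_k(x,x)-\frac1{2m}\Big)\le2m\Delta(k)\le\frac12.$$
If $T<\ell_*$, then $T\ge C\tau\Lambda$. Using $a_{j+T}\le\mu_2^Ta_j$ and (9), we get
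$$\sum_{j\ge T}a_j\le2^{-\lfloor T/k\rfloor}\sum_{j\ge0}a_j\le\varepsilon$$
when $C$ is large enough. ∎

*Accuracy.* Since $z\ge1/m$, a sample for block $b$ has second moment $O(V_b)$. The variance of the output is therefore at most a constant times
$$\sum_b\frac{\varepsilon^2\sqrt{\ell_bV_b}}{CA}=\frac{\varepsilon^2}C.$$
So the sampling error is at most $\varepsilon/2$ with probability at least $19/20$. By (4) and Claim 4.10, the bias is at most $\varepsilon/2$. Together with Claim 4.9, the success probability is at least $9/10$.

*Queries.* Steps 1 and 2 cost $O(Q)$, and Step 5 costs $O(A^2/\varepsilon^2+\ell_*)$. It remains to bound $A/\varepsilon$.

Put $c(\ell)=\ell\,V(\ell,(K/\ell)^\alpha)/\varepsilon^2$. For $\ell\gtrsim\ell_0$, (8) gives
$$c(\ell)\asymp\frac1\theta\Big(\frac\ell{\ell_0}\Big)^{\omega},\qquad\omega=\begin{cases}3-2\alpha&\text{if }\alpha<2,\\2-\alpha&\text{if }\alpha\ge2.\end{cases}$$
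If $\omega>0$, then $\alpha<3/2$ and $c(\ell_*)\asymp\ell_*$. In every case, then, $c(\ell)\lesssim Q$ for $\ell_0\lesssim\ell\le\ell_*$.

There are $O(\Lambda)$ powers of two between $\ell_0$ and $\ell_*$. Summing over them,
$$\sum_\ell\sqrt{c(\ell)}\lesssim\begin{cases}\sqrt Q&\text{if }\omega\ne0,\\\Lambda\sqrt Q&\text{if }\omega=0,\text{ that is, }\alpha\in\{3/2,2\}.\end{cases}\tag{12}$$
The initial block contributes $\sqrt{\ell_0}\,\rho_0/\varepsilon\asymp\theta^{-1/2}\lesssim\sqrt Q$ to $A/\varepsilon$.

Suppose first that $z\lesssim p_*$. Then every other block contributes $O(\sqrt{c(\ell_b)})$, so (12) bounds $A/\varepsilon$. This covers the case $z\le14p_*$. It also covers the case $m\ge(K/\varepsilon)^{\alpha/(\alpha-1)}$, by (11) and because $p_*\asymp(\varepsilon/K)^{\alpha/(\alpha-1)}$. This proves the second part of the theorem.

Now suppose that $z>14p_*$, and recall that $z=(K/\tau)^\alpha$. Blocks with $\ell_b\le\tau$ are bounded by (12) as before. A block with $\ell_b>\tau$ has $V_b\le V(\ell_b,2z)$, so
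$$\ell_bV_b/\varepsilon^2\le4(\ell_b/\tau)^3c(\tau)\lesssim(\ell_b/\tau)^3Q.$$
The square roots of these bounds form a geometric series. Since $T\lesssim\tau\Lambda$, its sum is $O(\Lambda^{3/2}\sqrt Q)$. Thus $A^2/\varepsilon^2\lesssim Q\Lambda^3$.

*Time.* Smooth takes time $O(\ell_0/\theta)=O(Q^2)$. The other steps take time nearly linear in their number of queries. This completes the proof of Theorem 4.7. ∎

## 5 Lower Bounds

Part (c) below is known from [CWY26], in a form that also tracks $m$ and $d_*$. We include it because it follows from the same construction and shows directly that Theorem 4.4 is optimal.

**Theorem 5.1.** *Let $\varepsilon\le200^{-3}$. Every algorithm that estimates $R_G(s,t)$ on all graphs satisfying the stated assumption needs the following number of queries.*

*(a) Under Assumption 4.5 with $\alpha>1$ and $K$ at least a constant depending on $\alpha$, it needs $\Omega(Q)$ queries. If $\alpha=3/2$, it needs $\Omega(Q\Lambda^2)$.*

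*(b) Under Assumption 4.5 with $\alpha=1$ and $K$ a large enough constant, it needs $\Omega(\varepsilon n)$ queries for infinitely many $n$.*

*(c) Under Assumption 4.2 with $\kappa\ge2000$, it needs $\Omega(\kappa/\varepsilon^{2/3})$ queries.*

*Parts (a) and (c) hold even if the graphs are required to be arbitrarily large.*

**The construction.** Take hubs $u_0=s,u_1,\dots,u_J=t$ and integers $v_1\le\dots\le v_J$. For each $j$, add a layer of $v_j$ pairs $(x,y)$ of new vertices, with edges $u_{j-1}x$ and $yu_j$. Each pair has a hidden bit, and the edge $xy$ is present exactly when that bit is $1$. Finally, attach any number of pendant vertices to $t$, but at least $v_J$.

If layer $j$ has $\xi_j\ge1$ ones for every $j$, the series and parallel laws give
$$R_G(u_{j-1},t)=\sum_{i\ge j}3/\xi_i.\tag{13}$$
We list the hub first in the adjacency list of every non-hub vertex. The answer to any query then depends on at most one hidden bit.

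Fix real numbers $N_j=2^{j-1}N_1$ with
$$\varepsilon^{-2/3}\le N_1,\qquad N_J\le\frac1{200\varepsilon},\qquad v_j\ge4N_j.$$
Call the graph *typical* if $N_j/2\le\xi_j\le3N_j$ for all $j$.

**Lemma 5.2.** *Estimating $R_G(s,t)$ on all typical graphs requires $\Omega\big(J^2\min_jv_j/(\varepsilon^2N_j^3)\big)$ queries.*

*Proof.* Put $\delta_j=200\varepsilon N_j/J\le1$. Draw the bits independently, with mean $M_j/v_j$ in layer $j$. Under the first distribution $M_j=N_j$, and under the second $M_j=(1+\delta_j)N_j$.

Under either distribution, Chebyshev's inequality and a union bound show that with probability at least $0.98$,
$$|\xi_j-M_j|\le10\cdot2^{(j-1)/2}\sqrt{M_j}\le M_j/20\quad\text{for all }j.$$
On this event the graph is typical, and
$$\Big|R_G(s,t)-\sum_j\frac3{M_j}\Big|\le\sum_j60\cdot2^{(j-1)/2}M_j^{-3/2}\le120\varepsilon.$$
The two values of $\sum_j3/M_j$ differ by at least $\frac32\sum_j\delta_j/N_j=300\varepsilon$. So an algorithm that estimates $R_G(s,t)$ with $q$ queries, cut off after $q$ queries, identifies the distribution with probability at least $0.88$. By Pinsker's inequality, the Kullback–Leibler divergence between its two transcript distributions is at least $1$.

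For Bernoulli variables with means $p_1$ and $p_0$, the divergence is at most $(p_1-p_0)^2/(p_0(1-p_0))$. Reading a new bit of layer $j$ therefore contributes at most
$$\frac43\cdot\frac{\delta_j^2N_j}{v_j}\lesssim\frac{\varepsilon^2N_j^3}{J^2v_j}.$$
The lemma follows from the chain rule for divergence. ∎

To verify the assumptions on typical graphs, we use a standard Nash-type argument, proved in Appendix A.

**Lemma 5.3.** *Let $K_1\ge1$ and $\alpha>0$. Suppose that every $v\ge1$ and every $\varphi$ with $\langle\varphi,\mathbf 1\rangle=0$ and $\|\varphi\|_1\le2$ satisfy*
$$\|\varphi\|_2^2\lesssim K_1v^{1/\alpha}\,\mathcal E(\varphi)+1/v.$$
*Then Assumption 4.5 holds with $K=O(K_1)$.*

*Proof of Theorem 5.1.* Let $G$ be typical and let $\langle\varphi,\mathbf 1\rangle=0$. Every non-hub vertex $x$ has degree at most $2$ and is adjacent to exactly one hub $u$. Hence
$$d(x)(\varphi(x)-\varphi(t))^2\le4(\varphi(x)-\varphi(u))^2+4(\varphi(u)-\varphi(t))^2.$$
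Summing over $x$ and adding the hubs gives
$$\|\varphi\|_2^2\le\|\varphi-\varphi(t)\mathbf 1\|_2^2\le4\mathcal E(\varphi)+5\sum_{j=1}^JE_j,\qquad E_j=d(u_{j-1})\big(\varphi(u_{j-1})-\varphi(t)\big)^2.\tag{14}$$

We have $v_j\le d(u_{j-1})\le2v_j\le d(t)$. By (13), $R_G(u_{j-1},t)\le12/N_j$. If $\|\varphi\|_1\le2$, then also $|\varphi(x)|\le2/d(x)$ for every $x$. These facts give
$$E_j\le24\,\frac{v_j}{N_j}\,\mathcal E(\varphi),\qquad\text{and}\qquad E_j\le\frac{16}{v_j}\ \text{ if }\|\varphi\|_1\le2.\tag{15}$$

*(a)* Let $K_1\ge4$ and $v_j=\lceil(K_1N_j)^{\alpha/(\alpha-1)}\rceil$. Then $v_j\ge4N_j$ and $v_j/N_j\le2K_1v_j^{1/\alpha}$, and the $v_j$ grow geometrically.

Given $v\ge1$, use the first bound of (15) for layers with $v_j\le v$, and the second for the other layers. Then (14) gives the hypothesis of Lemma 5.3. So all typical graphs satisfy Assumption 4.5 if $K_1$ is a small enough constant multiple of $K$. Now apply Lemma 5.2.

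- If $\alpha>3/2$, take $J=1$ and $N_1=\varepsilon^{-2/3}$. The bound is $\Omega(v_1)=\Omega(Q)$.
- If $\alpha<3/2$, take $J=1$ and $N_1=1/(200\varepsilon)$. The bound is $\Omega(\varepsilon v_1)=\Omega(Q)$.
- If $\alpha=3/2$, take $N_1=\varepsilon^{-2/3}$ and $J$ as large as allowed, so that $J\asymp\Lambda$. Every layer has $v_j/N_j^3\ge K_1^3$. The bound is $\Omega(K^3\varepsilon^{-2}\Lambda^2)=\Omega(Q\Lambda^2)$.

*(b)* Take $J=1$, $N_1=1/(200\varepsilon)$, any integer $v_1\ge4N_1$, and $v_1$ pendant vertices. Then $n\asymp v_1$. As in (a), (14) and (15) give the hypothesis of Lemma 5.3, now with $\alpha=K_1=1$. Lemma 5.2 gives $\Omega(\varepsilon v_1)$.

*(c)* Take $J=1$, $N_1=\varepsilon^{-2/3}$ and $v_1=\lfloor\kappa N_1/240\rfloor\ge4N_1$. By (14) and (15),
$$\|\varphi\|_2^2\le(4+\kappa/2)\,\mathcal E(\varphi)\le\kappa\,\mathcal E(\varphi),$$
which is Assumption 4.2. Lemma 5.2 gives $\Omega(v_1)=\Omega(\kappa/\varepsilon^{2/3})$.

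In (a) and (c) the number of pendant vertices is unrestricted, so the graphs can be made arbitrarily large. ∎

## 6 Conclusion

With a spectral gap, estimating effective resistance takes $\Theta(\kappa/\varepsilon^{2/3})$ queries in the worst case. Without one, polynomial decay of return probabilities gives a bound independent of the graph size exactly when $\alpha>1$, and the optimal exponents are those in (1).

Some questions remain. Our bounds differ by logarithmic factors at $\alpha=2$, and on graphs with fewer than $(K/\varepsilon)^{\alpha/(\alpha-1)}$ edges. Our hard instances have vertices of large degree, so narrower classes, such as bounded-degree graphs or the graphs of Lemma 4.6, may allow fewer queries. Finally, Smooth is the only step whose running time is not nearly linear in its query bound, so any faster implementation of it would speed up both algorithms.

## A Missing Proofs of Sections 4 and 5

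*Proof of Lemma 5.3.* Fix $x$ and let $\varphi_k=h_k(x,\cdot)-1/(2m)$. Then $\varphi_{k+1}=\mathbf W\varphi_k$, $\langle\varphi_k,\mathbf 1\rangle=0$ and $\|\varphi_k\|_1\le2$. Put
$$A_k=\|\varphi_k\|_2^2=h_{2k}(x,x)-1/(2m)\le1.$$
Since the spectrum of $\mathbf W$ lies in $[0,1]$,
$$A_k-A_{k+1}=\langle\varphi_k,(\mathbf I-\mathbf W^2)\varphi_k\rangle\ge\mathcal E(\varphi_k)/2.$$
While $A_k>0$, apply the hypothesis with $v=C/A_k$ for a large constant $C$. This gives $A_k-A_{k+1}\gtrsim A_k^{1+1/\alpha}/K_1$.

By convexity of $a\mapsto a^{-1/\alpha}$, the quantity $A_k^{-1/\alpha}$ starts at $1$ or more and increases by $\Omega(1/K_1)$ in each step. Hence $A_k\lesssim(K_1/(k+1))^\alpha$. Finally, $h_k(x,x)$ is nonincreasing in $k$, so
$$h_k(x,x)-1/(2m)\le A_{\lfloor k/2\rfloor}\lesssim(K_1/k)^\alpha.\qquad∎$$

*Proof of Lemma 4.6.* We use Cheeger's inequality in the following form [Chu97]: if $\psi\ge0$ and every nonempty subset of $\mathrm{supp}(\psi)$ has conductance at least $\phi$, then $\mathcal E(\psi)\ge\phi^2\|\psi\|_2^2/2$.

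Let $\varphi$ and $v$ be as in Lemma 5.3. Subtract a degree-weighted median from $\varphi$ to obtain $\bar\varphi$. Then $\|\bar\varphi\|_1\le2$ and $\|\bar\varphi\|_2\ge\|\varphi\|_2$.

Put $\psi_\pm=\max\{\pm\bar\varphi-1/v,\,0\}$. Each of these two functions has support of volume at most $\min\{m,2v\}$, and $\mathcal E(\psi_+)+\mathcal E(\psi_-)\le\mathcal E(\varphi)$. Pointwise, $\bar\varphi^2\le\psi_+^2+\psi_-^2+2|\bar\varphi|/v$. Therefore
$$\|\varphi\|_2^2\le\|\psi_+\|_2^2+\|\psi_-\|_2^2+\frac4v\le2c^{-2}(2v)^{1/\alpha}\,\mathcal E(\varphi)+\frac4v.$$
Now apply Lemma 5.3 with $K_1=c^{-2}$. ∎
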